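# Marginals of Strongly Super-Gaussian Ridge Products and a Correlation Inequality Beyond Gaussian Scale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric density is strongly super-Gaussian when it is log-convex in $x^2$. We ask whether this property survives integration, as log-concavity does by Prékopa's theorem. We prove that if a multivariate density is a finite product of factors, each non-increasing and log-convex in the square of a linear form, then each of its linear marginals is a supremum of centered Gaussian functions. In particular, its one-dimensional marginals are strongly super-Gaussian. The same method extends Royen's Gaussian correlation inequality to independent coordinates that are real parts of circular strongly super-Gaussian complex variables. Such coordinates form a class strictly between the Gaussian scale mixtures and the strong super-Gaussians.

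## 1 Introduction

Densities that are log-convex in $x^2$ entered signal processing with the work of Benveniste, Goursat, and Ruget [1]. Palmer, Kreutz-Delgado, and Makeig [13] named them *strongly super-Gaussian* and placed their class $SS_+$ in the chain

$$GSM\subset SS_+\subset M^2(2),$$

where $GSM$ denotes the Gaussian scale mixtures and $M^2(2)$ the densities that are non-increasing and convex in $x^2$. They note that the two outer classes have scale mixture representations and are closed under convolution. They give neither property for $SS_+$.

Strongly super-Gaussian factors usually occur in products, each factor applied to a different linear form. This is so in ICA, in sparse linear models [14, 17], and in gradient models of random surfaces. What is left of the property when some variables are integrated out? If every factor is a Gaussian scale mixture, one conditions on the scales. For other factors, such as the Huber density, there are no scales to condition on.

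We show that the property is preserved, for any number of factors in any directions (Theorem 2). The closest results we know concern sums of independent variables, with log-convexity imposed on other objects. The Davenport–Pólya theorem [2] applies to normalized moment sequences, and Malliaris [11] works with the Fourier transform.

Our second result concerns the inequality $\mu(K\cap L)\ge\mu(K)\mu(L)$ for symmetric convex sets. Royen [16] proved it for centered Gaussian measures, and Eskenazis, Nayar, and Tkocz [3] extended it to products of Gaussian scale mixtures. Sellke [18] treats dependent Gaussian mixtures, and Nakamura and Tsuji [12] relax the symmetry of the sets. Other non-Gaussian measures are studied in [4, 10]. To our knowledge, the products in [3] are the largest class of product densities for which the inequality has been shown in every dimension. Theorem 3 gives a strictly larger class. It is enough, for example, that $-p'(x)/x$ be log-convex in $x^2$ for each factor $p$, whereas a scale mixture must satisfy a sign condition on derivatives of every order. We do not obtain the inequality for all of $SS_+$.

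Both proofs adapt a device of Royen [16, 8], in which a derivative of a Gaussian integral is written as an integral over several copies of the space. Lifting to spherical laws in higher dimensions is also classical [6]. What we add is that the polynomials arising in these integrals are built from squares of multiaffine polynomials. On such polynomials a product of log-convex functions behaves like a true mixture of exponentials, much as truncated moment functionals do in polynomial optimization [7].

## 2 Definitions and Basic Lemmas

### 2.1 Classes of densities

A *profile* is a non-increasing log-convex function $P:(0,\infty)\to(0,\infty)$, extended by $P(0)=P(0+)\le\infty$. An integrable log-convex function of $x^2$ cannot increase in $|x|$, so a density is in $SS_+$ exactly when it equals $P(x^2)$ for a profile $P$. By Hölder's inequality, a finite-valued mixture of profiles is a profile.

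**Definition 1** *A **strongly super-Gaussian ridge product** is a probability density*

$$p(z)=\prod_{i=1}^m P_i\big((v_i^Tz)^2\big),$$

*where the $P_i$ are profiles and the $v_i$ are nonzero vectors.*

**Definition 2** *A **Gaussian envelope** on $\mathbb R^d$ is a pointwise supremum of functions $c\exp(-y^T\Gamma y)$, with $c>0$ and $\Gamma$ positive semidefinite.*

A convex function is the supremum of its supporting lines, so for $d=1$ the densities that are Gaussian envelopes are those of $SS_+$. This is the variational representation used in [14].

**Definition 3** *The **planar** class $PS_+$ consists of the densities of variables $s$ for which some pair $(s,s')$ has density $P(x^2+x'^2)$ with $P$ a profile.*

Thus $s$ is the real part of a circular complex variable whose density is log-convex in the squared modulus.

**Theorem 1** *We have $GSM\subsetneq PS_+\subsetneq SS_+$. A symmetric density $p$ belongs to $PS_+$ if it is $C^1$ on $(0,\infty)$ and $-p'(x)/x$ is a profile as a function of $x^2$.*

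*Proof.* A scale mixture $\xi^{1/2}Z$ is the first coordinate of $\xi^{1/2}(Z,Z')$, with $Z,Z'$ independent standard Gaussians. This gives the first inclusion. A density in $PS_+$ is $Q(x^2)$, where

$$Q(u)=\int_{\mathbb R}P(u+w^2)\,dw \tag{1}$$

is a mixture of profiles. This gives the second.

For strictness, consider the profile $P_*(u)=\max(e^{1-2u},e^{-u})$, which has a corner at $u=1$. A convex function has only countably many corners, so monotone convergence of difference quotients shows that (1) is differentiable at every $u>0$. Hence the density proportional to $P_*(x^2)$ is not in $PS_+$. Next, a rotation-invariant planar law is determined by its marginal, and planar Gaussian scale mixtures are smooth away from the origin. Hence the marginal of the density proportional to $P_*(x^2+x'^2)$ is not in $GSM$.

Finally, if $p(x)=Q(x^2)$ and $-Q'$ is a profile, then polar coordinates show that (1) holds with $P(u)=-\pi^{-1}\int Q'(u+w^2)\,dw$. ∎

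### 2.2 Transfer of Gaussian identities

Let $\mathcal R$ be the set of smooth functions on $[0,\infty)$ whose derivatives of all orders $k\ge0$ are $O(e^{-\delta u})$ for some $\delta>0$.

**Lemma 1** *Every profile is the increasing pointwise limit on $[0,\infty)$ of profiles in $\mathcal R$.*

*Proof.* Take a smooth probability density $\chi$ supported in $[1,2]$, and put

$$P_\varepsilon(u)=e^{-\varepsilon u}\int P(u+\varepsilon v)\chi(v)\,dv.$$

This is a profile. Moving derivatives onto $\chi$ and using $P(u+\varepsilon v)\le P(\varepsilon)$ shows that $P_\varepsilon\in\mathcal R$. Since $P$ is non-increasing and continuous, $P_\varepsilon\uparrow P$ as $\varepsilon\downarrow0$. ∎

**Lemma 2** *Let $\Lambda(F_1,\dots,F_m)$ be a finite sum of terms*

$$\int c(\omega)\prod_{i=1}^mF_i^{(k_i)}\big(u_i(\omega)\big)\,d\mu(\omega).$$

*In each term, assume that $c$ is bounded, $u_i\ge0$, and $\mu$ is a positive measure with $\int e^{-\delta\sum_i u_i}d\mu<\infty$ for all $\delta>0$. If $\Lambda$ vanishes for $F_i(u)=e^{-t_iu}$ and all $t\in(0,\infty)^m$, then it vanishes on $\mathcal R^m$.*

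*Proof.* Let $k$ be the highest order of derivative that occurs. Given $F_i\in\mathcal R$, choose $\delta\in(0,1)$ such that $e^{\delta u}F_i^{(j)}(u)\to0$ as $u\to\infty$, for all $i$ and all $j\le k$.

Apply the Weierstrass theorem to $e^{\delta u}F_i^{(k)}(u)$ in the variable $e^{-u}$. For each $\varepsilon>0$ it gives a finite linear combination $\tilde F_i$ of the functions $e^{-(\delta+n)u}$, $n\ge0$, with $|F_i^{(k)}-\tilde F_i^{(k)}|\le\varepsilon e^{-\delta u}$. Integrating from infinity gives

$$|F_i^{(j)}-\tilde F_i^{(j)}|\le\varepsilon\delta^{-k}e^{-\delta u},\qquad j\le k.$$

By multilinearity, $\Lambda(\tilde F_1,\dots,\tilde F_m)=0$. Let $\varepsilon\to0$ and use dominated convergence. ∎

For $F_1,\dots,F_m\in\mathcal R$ and a real polynomial $R(t_1,\dots,t_m)$, write

$$[R](u)=R(-\partial_{u_1},\dots,-\partial_{u_m})\prod_{i=1}^mF_i(u_i).$$

In the *exponential case* $F_i(u)=e^{-t_iu}$, this equals $R(t)e^{-t^Tu}$. A polynomial is *multiaffine* if it has degree at most one in each variable. We write $t^S=\prod_{i\in S}t_i$.

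**Lemma 3** *Let $a_1,\dots,a_m$ span $\mathbb R^n$, and let $b_1,\dots,b_m\in\mathbb R^d$. For $t\in(0,\infty)^m$ and $y\in\mathbb R^d$,*

$$\int_{\mathbb R^n}e^{-\sum_it_i(a_i^Tx+b_i^Ty)^2}dx=\pi^{n/2}D(t)^{-1/2}e^{-N_y(t)/D(t)}. \tag{2}$$

*Here $D$ and $N_y$ are multiaffine. The coefficients of $D$ are non-negative, and those of $N_y$ are positive semidefinite quadratic forms in $y$.*

*Proof.* Put $\tilde a_i=(a_i,b_i^Ty)\in\mathbb R^{n+1}$. Completing the square gives (2) with $D=\det\sum t_ia_ia_i^T$ and $N_y=\det\sum t_i\tilde a_i\tilde a_i^T$. By the Cauchy–Binet formula,

$$D=\sum_{|S|=n}t^S\det(a_i:i\in S)^2,\qquad N_y=\sum_{|S|=n+1}t^S\det(\tilde a_i:i\in S)^2,$$

and the last determinants are linear in $y$. If $n=0$, the integral is an evaluation and $D=1$. ∎

### 2.3 Positivity

Suppose that all $F_i\in\mathcal R$ are non-negative and non-increasing. Call $t_i$ a *profile variable* if $F_i$ is a profile.

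**Definition 4** *A polynomial is **admissible** if it is a non-negative linear combination of terms $TR^2$, where*

1. *$R$ is multiaffine and involves only profile variables, and*
2. *$T$ is a monomial in variables absent from $R$, of degree at most two in each profile variable and at most one in each other variable.*

**Lemma 4** *If $\Pi$ is admissible, then $[\Pi]\ge0$. If all $F_i$ are profiles, then $[T]>0$ for every monomial $T$ of degree at most two in each variable.*

*Proof.* For a profile $P\in\mathcal R$, the function $\log P$ is convex and tends to $-\infty$. Hence $P'<0$ and $PP''\ge P'^2>0$, which proves the second assertion. It also shows that

$$H_i=\begin{pmatrix}F_i(u_i)&-F_i'(u_i)\\-F_i'(u_i)&F_i''(u_i)\end{pmatrix}$$

is positive semidefinite whenever $F_i$ is a profile.

Let $I$ index the variables of $R$, let $\mathbf r$ be its vector of $2^{|I|}$ coefficients, and let $T=\prod_{i\notin I}t_i^{k_i}$. Then

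$$[TR^2](u)=\mathbf r^T\Big(\bigotimes_{i\in I}H_i\Big)\mathbf r\;\prod_{i\notin I}(-1)^{k_i}F_i^{(k_i)}(u_i)\ge0,$$

since a Kronecker product of positive semidefinite matrices is positive semidefinite. ∎

## 3 Marginals of Ridge Products

**Theorem 2** *Let the density of $z\in\mathbb R^{n+d}$ be a strongly super-Gaussian ridge product, and let $W$ be a $d\times(n+d)$ matrix of rank $d$. Then $Wz$ has a density that is a Gaussian envelope. In particular, $w^Tz$ is strongly super-Gaussian for every $w\ne0$.*

*Proof.* After a linear change of variables, we may assume that $z=(x,y)$ and $Wz=y$. The marginal density is

$$q(y)=\int_{\mathbb R^n}\prod_{i=1}^mP_i\big((a_i^Tx+b_i^Ty)^2\big)\,dx.$$

The $a_i$ span $\mathbb R^n$, since otherwise the joint density would not be integrable. An increasing limit of Gaussian envelopes is a Gaussian envelope. By Lemma 1 and monotone convergence, we may therefore assume $P_i\in\mathcal R$ and ignore normalization. We take $F_i=P_i$.

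Fix $y_0,y_1\in\mathbb R^d$. We interpolate between $q(y_0)$ and $q(y_1)$ using five copies of $\mathbb R^n$. For $r\in[0,1]$ and $X=(x_1,\dots,x_5)\in(\mathbb R^n)^5$, set

$$(\eta_1,\dots,\eta_5)=(\sqrt{1-r}\,y_0,\ \sqrt r\,y_1,\ 0,\ 0,\ 0),\qquad u_i(X,r)=\sum_{k=1}^5(a_i^Tx_k+b_i^T\eta_k)^2.$$

For a polynomial $R$, define

$$I_r[R]=\pi^{-2n}\int[R]\big(u(X,r)\big)\,dX.$$

We have $\sum_iu_i(X,r)\ge c|X|^2-C$ with $c>0$, uniformly in $r$. So $I_r[R]$ is continuous in $r$, and the integrability condition of Lemma 2 holds for all the integrals below.

Take $D$ and $N_y$ from Lemma 3, and put $M=N_{y_1}-N_{y_0}$. In the exponential case, five applications of (2) give

$$I_r[R]=\pi^{n/2}R\,D^{-5/2}\exp\Big(-\frac{N_{y_0}+rM}{D}\Big).$$

Define $h_j(r)=I_r[M^jD^{2-j}]$ for $j=0,1,2$. In the exponential case we then have

$$h_0(0)=q(y_0),\qquad h_0(1)=q(y_1),\qquad h_j(r)=h_j(0)-\int_0^rh_{j+1}(\rho)\,d\rho\quad(j=0,1). \tag{3}$$

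By Lemma 2, the identities (3) also hold for the given $P_i$. Thus $h_0\in C^2[0,1]$, with $h_0'=-h_1$ and $h_0''=h_2$.

The polynomial $D^2$ is nonzero, has non-negative coefficients, and has degree at most two in each variable. So $h_0>0$ by Lemma 4. For every real $\lambda$, the polynomial $M-\lambda D$ is multiaffine, and Lemma 4 gives

$$h_2-2\lambda h_1+\lambda^2h_0=I_r[(M-\lambda D)^2]\ge0.$$

Therefore $h_0h_0''\ge h_0'^2$, and $\log h_0$ is convex. Comparing it with its tangent at $r=0$ gives

$$q(y_1)\ge q(y_0)\exp\Big(-\frac{I_0[N_{y_1}D]-I_0[N_{y_0}D]}{q(y_0)}\Big).$$

The functional $I_0$ depends on $y_0$ but not on $y_1$. By Lemmas 3 and 4, the map $y\mapsto I_0[N_yD]/q(y_0)$ is a positive semidefinite quadratic form $y^T\Gamma y$. We have shown that

$$q(y)\ge q(y_0)\,e^{y_0^T\Gamma y_0}\,e^{-y^T\Gamma y}\quad\text{for all }y,$$

with equality at $y=y_0$. Since $y_0$ is arbitrary, $q$ is a Gaussian envelope. ∎

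The following are special cases.

**Corollary 1** *The class $SS_+$ is closed under convolution. More generally, if $s$ has independent coordinates in $SS_+$ and $A$ has full row rank, then the density of $As$ is a Gaussian envelope.*

**Corollary 2** *On a finite connected graph, let real heights $\phi$, pinned to zero at one vertex, have density proportional to $\prod_{\{j,k\}}p_{jk}(\phi_j-\phi_k)$. The product runs over the edges, and each $p_{jk}$ is in $SS_+$. Then every nonzero linear combination of the free heights is strongly super-Gaussian.*

Corollary 2 applies, for instance, to the Huber Markov random field. Its factors are not smooth away from the origin, so they are not Gaussian scale mixtures.

Two examples mark the limits of Theorem 2. First, it is not enough for the joint density to be a Gaussian envelope. The function $\exp(-x^2-y^2+|xy|)$ is the maximum of two centered Gaussian functions. Its marginal $2e^{-y^2}\int_0^\infty e^{-x^2+x|y|}dx$ has right derivative $1$ at $y=0$, so it is not even unimodal.

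Second, the sub-Gaussian analogue is false. The uniform density on $[-1,1]$ is log-concave in $x^2$. Its convolution square is proportional to $(2-|x|)_+$, and $\log(2-\sqrt u)$ is strictly convex on $(0,1)$.

## 4 A Correlation Inequality for the Planar Class

Royen's proof uses the monotonicity of certain determinants. We need to know that this monotonicity comes from admissible polynomials, and the next lemma provides this. The relation between Clifford products and principal angles used in its proof is known in geometric algebra [5].

**Lemma 5** *Let $A$ and $B$ be real matrices of sizes $k\times m$ and $l\times m$. There are multiaffine polynomials $c_S(\sigma)$, $S\subset\{1,\dots,m\}$, such that for all $\theta$ and all $\Sigma=\operatorname{diag}(\sigma)$ with $\sigma\in(0,\infty)^m$,*

$$\det\begin{pmatrix}A\Sigma A^T&\cos\theta\,A\Sigma B^T\\ \cos\theta\,B\Sigma A^T&B\Sigma B^T\end{pmatrix}=\sum_S(\sin\theta)^{k+l-|S|}\,\sigma^S\,c_S(\sigma)^2. \tag{4}$$

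*The sum runs over the sets $S$ with $k+l-|S|$ even and non-negative, and $c_S$ involves only the $\sigma_i$ with $i\notin S$.*

*Proof.* Give $\mathbb R^m$ the inner product $\langle x,y\rangle=x^T\Sigma y$. Form its Clifford algebra, in which $e_i^2=\sigma_i$ and $e_ie_j=-e_je_i$ for $i\ne j$. Identify it as a vector space with the exterior algebra, carrying the induced inner product. For any orthogonal family of vectors, products over subsets then equal wedge products. Products over distinct subsets are orthogonal, and the norm of each is the product of the norms of its factors.

Let $a_j$ and $b_j$ be the rows of $A$ and $B$, and put $\omega=a_1\wedge\dots\wedge a_k$ and $\eta=b_1\wedge\dots\wedge b_l$. Their coordinates in the basis $(e_U)$ do not depend on $\sigma$. Since $e_Ue_V=\pm\sigma^{U\cap V}e_{U\triangle V}$, we have

$$\omega\eta=\sum_Sc_S(\sigma)e_S$$

with $c_S$ of the stated form. As $\|e_S\|^2=\sigma^S$, the right side of (4) equals

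$$\sum_{r\ge0}(\sin\theta)^{2r}\,\big\|(\omega\eta)_{k+l-2r}\big\|^2, \tag{5}$$

where the subscript denotes the component of that exterior degree.

Now fix $\sigma$. If $\omega=0$ or $\eta=0$, both (5) and the determinant vanish. Otherwise, a change of basis in the row space of $A$ or of $B$ multiplies both by the same factor. By the singular value decomposition, we may assume that each family of rows is orthonormal and that $\langle a_i,b_j\rangle=\rho_i\delta_{ij}$. With $\nu=\min(k,l)$, the determinant is then $\prod_{j\le\nu}(1-\rho_j^2\cos^2\theta)$.

Put $f_j=b_j-\rho_ja_j$ for $j\le\nu$, so that $\|f_j\|^2=1-\rho_j^2$. The $a_i$, the $f_j$, and the $b_j$ with $j>\nu$ are mutually orthogonal. Orthogonal vectors anticommute, so

$$\omega\eta=\pm\prod_{j\le\nu}(a_jb_j)\cdot\zeta=\pm\prod_{j\le\nu}(\rho_j+a_jf_j)\cdot\zeta,$$

where $\zeta$ is the product of the rows with index greater than $\nu$. The terms of the expanded product are orthogonal, and each choice of a scalar $\rho_j$ lowers the degree by two. Hence (5) equals $\prod_{j\le\nu}(\rho_j^2\sin^2\theta+1-\rho_j^2)$, which is the determinant. ∎

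**Theorem 3** *Let $s=(s_1,\dots,s_m)$ have independent coordinates with densities in $PS_+$, not necessarily identical. Then for all convex sets $K,L\subset\mathbb R^m$ symmetric about the origin,*

$$\Pr\{s\in K\cap L\}\ge\Pr\{s\in K\}\,\Pr\{s\in L\}.$$

*Proof.* Let $(s_i,s_i')$ be independent pairs with densities $P_i(x^2+x'^2)$. After normalization, the approximations of Lemma 1 converge to these densities in $L^1(\mathbb R^2)$. So we may assume $P_i\in\mathcal R$. The density of $s_i$, and of $s_i'$, is $Q_i(x^2)$ with $Q_i\in\mathcal R$ given by (1).

Boundaries of convex sets are null, so we may take $K$ and $L$ closed and non-empty. Each is then a countable intersection of slabs $\{x:(a^Tx)^2\le1\}$. The indicator of $[0,1]$ is a pointwise limit of non-increasing functions in $\mathcal R$ with values in $[0,1]$. It therefore suffices to consider

$$f(x)=\prod_{j=1}^kF_j\big((a_j^Tx)^2\big),\qquad g(x)=\prod_{j=1}^lG_j\big((b_j^Tx)^2\big)$$

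with such functions $F_j,G_j$, and to prove

$$E\{f(s)g(s)\}\ \ge\ E\{f(s)g(s')\}\ \ge\ E\{f(s)\}\,E\{g(s)\}. \tag{6}$$

For scale mixtures, these two steps amount to Royen's inequality given the scales, followed by positive correlation in the scales, as in [3].

*First inequality.* Define

$$J(\theta)=E\{f(s)\,g(s\cos\theta+s'\sin\theta)\}.$$

Use the bracket notation for the list of functions $(P_i),(F_j),(G_j)$, with variables $t,\alpha,\beta$ respectively. The $t_i$ are profile variables. For $z=(x,x')\in\mathbb R^{2m}$, let $u(z,\theta)$ be the corresponding list of arguments,

$$x_i^2+x_i'^2,\qquad(a_j^Tx)^2,\qquad\big(b_j^T(x\cos\theta+x'\sin\theta)\big)^2.$$

Then $J(\theta)=\int[1](u(z,\theta))\,dz$.

In the exponential case, this integral is $\pi^m\Delta_\theta^{-1/2}$, where $\Delta_\theta$ is the determinant of the quadratic form in the exponent. Let $A$ and $B$ have rows $a_j$ and $b_j$, and let $C_\theta$ be the block matrix in (4) with $\sigma_i=1/t_i$. The identity $\det(I+XY)=\det(I+YX)$ gives

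$$\Delta_\theta=(t_1\cdots t_m)^2\det\big(I+\operatorname{diag}(\alpha,\beta)\,C_\theta\big).$$

Expand in principal minors of $C_\theta$, indexed by row sets $U$ of $A$ and $V$ of $B$. Apply Lemma 5 to each minor, and call the resulting polynomials $c_{U,V,S}$. This gives

$$\Delta_\theta=\sum_{U,V,S}(\sin\theta)^{|U|+|V|-|S|}\,\alpha^U\beta^Vt^S\,R_{U,V,S}(t)^2,$$

where

$$R_{U,V,S}(t)=c_{U,V,S}(1/t_1,\dots,1/t_m)\prod_{i\notin S}t_i$$

is a multiaffine polynomial in the $t_i$ with $i\notin S$. The exponents of $\sin\theta$ are non-negative, so $\partial_\theta\Delta_\theta$ is admissible for $0\le\theta\le\pi/2$.

In the exponential case, $-J'(\theta)=\tfrac12\pi^m\Delta_\theta^{-3/2}\,\partial_\theta\Delta_\theta$. Writing $\Delta_\theta^{-3/2}$ as an integral over three copies of $\mathbb R^{2m}$, we obtain

$$J(0)-J(\pi/2)=\frac1{2\pi^{2m}}\int_0^{\pi/2}\!\!\int[\partial_\theta\Delta_\theta]\Big(\sum_{n=1}^3u(z_n,\theta)\Big)\,dz_1\,dz_2\,dz_3\,d\theta.$$

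The sum of all the arguments is at least $\sum_n|z_n|^2$, so Lemma 2 extends this identity to the given functions. The right side is non-negative by Lemma 4. This proves the first inequality in (6).

*Second inequality.* Let $s''$ be a copy of $s$ independent of $(s,s')$, and put

$$Z_i=E\{f(s)\,g(s_1',\dots,s_i',s_{i+1}'',\dots,s_m'')\}.$$

The middle and right members of (6) are $Z_m$ and $Z_0$. So it suffices to show that $Z_i\ge Z_{i-1}$ for each $i$.

Fix $i$. For $r,r'\ge0$, set $x_i=\sqrt r$ and $x_i'=\sqrt{r'}$, and define

$$\Psi(r,r')=\int f(x)g(x')\prod_{j<i}P_j(x_j^2+x_j'^2)\prod_{j>i}Q_j(x_j^2)Q_j(x_j'^2)\prod_{j\ne i}dx_j\,dx_j'.$$

The integrand is even in $x$ and in $x'$ separately, so the signs chosen for $x_i$ and $x_i'$ do not matter. Hence $0\le\Psi\le1$, and

$$Z_i=E\{\Psi(s_i^2,s_i'^2)\},\qquad Z_{i-1}=E\{\Psi(s_i^2,s_i''^2)\}.$$

We now use the bracket notation for the factors in this integrand, giving the two occurrences of each $Q_j$ separate variables. In the exponential case, the integral splits into an integral over $x$ and one over $x'$. Lemma 3 gives

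$$\Psi=\pi^{m-1}(D_1D_2)^{-1/2}\exp(-rN_1/D_1-r'N_2/D_2),$$

and therefore

$$\partial_r\partial_{r'}\Psi=\pi^{m-1}N_1N_2\,(D_1D_2)^{-3/2}\exp(-rN_1/D_1-r'N_2/D_2). \tag{7}$$

Here $N_1$ and $N_2$ are multiaffine with non-negative coefficients. The only variables they can share are those of the profiles $P_j$ with $j<i$. Thus $N_1N_2$ is admissible.

Take three copies of $(x,x')$. Fix $(x_i,x_i')$ at $(\sqrt r,\sqrt{r'})$ in the first copy and at $(0,0)$ in the other two. Let $u$ be the sum of the three lists of arguments, and put

$$\psi(r,r')=\pi^{-2(m-1)}\int[N_1N_2](u),$$

the integral being over the $6(m-1)$ free coordinates. In the exponential case, $\psi$ equals (7), and so

$$\Psi(r,r')-\Psi(r,0)-\Psi(0,r')+\Psi(0,0)=\int_0^r\!\!\int_0^{r'}\psi. \tag{8}$$

The sum of all the arguments again dominates the squared norm of the free coordinates. By Lemma 2, (8) holds for the given functions, and by Lemma 4, $\psi\ge0$.

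Take expectations in (8) at $(s_i^2,s_i'^2)$ and at $(s_i^2,s_i''^2)$. Both are finite because $\Psi$ is bounded, and the two pairs have the same marginals. Applying Tonelli's theorem and subtracting, we find

$$Z_i-Z_{i-1}=\int_0^\infty\!\!\int_0^\infty\psi(r,r')\Big(\Pr\{s_i^2>r,\ s_i'^2>r'\}-\Pr\{s_i^2>r\}\Pr\{s_i'^2>r'\}\Big)dr\,dr'.$$

It remains to show that the expression in parentheses is non-negative, which follows from a standard argument for quadrant dependence [9]. For $0<x_1\le x_2$ and $0<y_1\le y_2$, log-convexity gives

$$P_i(x_1^2+y_1^2)\,P_i(x_2^2+y_2^2)\ge P_i(x_1^2+y_2^2)\,P_i(x_2^2+y_1^2).$$

Integrate this over $x_1^2\le r<x_2^2$ and $y_1^2\le r'<y_2^2$. The result is $p_{--}p_{++}\ge p_{-+}p_{+-}$, where $p_{\pm\pm}$ are the probabilities that $(s_i^2,s_i'^2)$ lies in each of the four quadrants at $(r,r')$. These probabilities sum to one, so the expression in parentheses equals $p_{--}p_{++}-p_{-+}p_{+-}$. Hence $Z_i\ge Z_{i-1}$. ∎

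For example, suppose that the sources $s$ in an ICA model have densities in $PS_+$, and let $y=Ws$ for any matrix $W$. Repeated use of Theorem 3 gives

$$\Pr\{|y_j|\le c_j\text{ for all }j\}\ge\prod_j\Pr\{|y_j|\le c_j\}.$$

## 5 Conclusion

Every linear marginal of a strongly super-Gaussian ridge product is a Gaussian envelope, and the Gaussian correlation inequality holds for products of densities in $PS_+$. In both proofs, positivity on squares of multiaffine polynomials takes the place of a scale mixture representation. The proof of Theorem 3 needs log-convexity of the planar density, and we do not know whether the correlation inequality holds for all products of densities in $SS_+$.
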